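# The Limits of Additive Potentials in On-line Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study predictors that weight each of $N$ experts by $\phi'$ of its cumulative regret, where $\phi$ is nonnegative, nondecreasing, convex, and independent of time. Losses are linear and lie in $[0,1]$. Cesa-Bianchi and Lugosi obtain regret $O(\sqrt{t\ln N})$ by tuning $\phi$ to $N$. We determine what a single $\phi$ can achieve for all $t$ and $N\ge16$. For positive nondecreasing $\lambda$, regret $O(\lambda(\log_2\log_2N)\sqrt{t\ln N})$ is attainable if and only if $\sum_j1/\lambda(j)<\infty$. Thus an extra factor $\ln\ln N$ is not enough, whereas $(\ln\ln N)^{1+\varepsilon}$ is. We also allow $\phi$ to depend on $N$. For long horizons, some polynomial potential then performs as well as $\phi$, up to a constant factor, against every quantile in the better half of the experts. Consequently, adapting to all these quantiles costs additive potentials a factor $\Theta(\sqrt{\ln N/\ln\ln N})$.

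**Keywords:** prediction with expert advice, additive potentials, Blackwell's condition, lower bounds, quantile regret

## 1. Introduction

Consider a predictor with access to $N$ experts. In round $t$ it chooses a probability vector $\boldsymbol w_t$, and an adversary chooses losses $\boldsymbol\ell_t\in[0,1]^N$. The drift $\boldsymbol r_t$ has components $r_{i,t}=\boldsymbol w_t\cdot\boldsymbol\ell_t-\ell_{i,t}$, and the cumulative regret is $\boldsymbol R_t=\boldsymbol r_1+\dots+\boldsymbol r_t$. This is the repeated game of Cesa-Bianchi and Lugosi (2003, Section 6). It is also the special case of their Section 3 with absolute loss, outcomes $0$, and advice $\ell_{i,t}$.

Call $\phi:\mathbb R\to[0,\infty)$ *admissible* if it is nonconstant, nondecreasing, convex, and differentiable. The associated additive potential is $\Phi(\boldsymbol u)=\sum_i\phi(u_i)$. Its weighted average predictor takes $w_{i,t}$ proportional to $\phi'(R_{i,t-1})$, and follows an arbitrary fixed rule if all these numbers vanish. It satisfies the generalized Blackwell condition

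$$\nabla\Phi(\boldsymbol R_{t-1})\cdot\boldsymbol r_t\le0 .\tag{1}$$

Let $V_t(\phi,N,k)$ be the supremum, over all loss sequences, of the $k$-th largest component of $\boldsymbol R_t$. It is nondecreasing in $t$, since the adversary may append rounds with zero losses. Put

$$c(\phi,N,k)=\limsup_{t\to\infty}\frac{V_t(\phi,N,k)}{\sqrt t}.$$

We omit $k$ when $k=1$, which is the usual regret.

**Example.** For $\phi_p(u)=(u)_+^p$ with $p\ge2$, Corollary 1 of Cesa-Bianchi and Lugosi (2003) gives $V_t(\phi_p,N)\le N^{1/p}\sqrt{(p-1)t}$. For fixed $p$ this is polynomial in $N$. For $p=2\ln N$ it becomes $\sqrt{te(2\ln N-1)}$. The exponential potential attains the same order, but only when tuned to both $N$ and $t$.

The framework leaves the choice of $\phi$ free. We ask how much can be gained by choosing it better, and obtain two answers.

1. **One function for all $N$.** Let $N_j=2^{2^j}$. Every admissible $\phi$ satisfies
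$$\sum_{j\ge2}\frac{\sqrt{\ln N_j}}{c(\phi,N_j)}\le200 .$$
In particular, no single $\phi$ has regret $O(\sqrt{t\ln N})$, or even $O(\sqrt{t\ln N}\,\ln\ln N)$. Up to a constant factor, this series is the only obstruction: we construct an explicit potential for every profile that it permits.

2. **A function tuned to $N$.** For every $N\ge16$ and every admissible $\phi$, there is one exponent $p\ge3$ such that $c(\phi_p,N,k)\le10^{5/p}c(\phi,N,k)$ for all $k\le N/2$.

The lower bounds concern a time-independent $\phi$, common to all coordinates, and they let $t\to\infty$ with $N$ fixed. They require no growth condition on $\phi$.

**Remark.** Potential-based strategies go back to Hart and Mas-Colell (2001) and Grove et al. (2001), and the choice $p=2\ln N$ appears in Gentile (2003). The lower bounds valid for all predictors have order $\sqrt{t\ln N}$ (Cesa-Bianchi et al., 1997) and, for the $k$-th best expert, $\sqrt{t\ln(N/k)}$ (Negrea et al., 2021). These orders are attainable without tuning. Chaudhuri et al. (2009), who introduced quantile regret, prove the asymptotic bound $\sqrt{3t(1+\ln(N/k))}$ for NormalHedge, whose weights are coupled through a common scale. Chernov and Vovk (2010) and Harvey et al. (2022) use time-dependent potentials. Our results show that some such departure from a fixed additive potential is necessary.

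Chaudhuri et al. also show by experiment that polynomial weights are sensitive to their tuning. Lower bounds for restricted families of predictors appear in Even-Dar et al. (2008) and Gravin et al. (2017). The latter paper, on exponential weights, is the closest in method. Our adversary builds on its two primitives, which first make the experts oscillate and then let one of them pull ahead. For a general $\phi$, the adversary must also decide at which regret levels to oscillate. We know of no earlier lower bound that separates the whole additive class from unrestricted predictors.

Section 2 bounds the regret of an arbitrary additive potential from below by an integral. Sections 3 and 4 derive the two answers from this bound. The appendix analyzes polynomial potentials.

## 2. A general lower bound

Fix an admissible $\phi$. It is convenient to use the state $\boldsymbol u=2\boldsymbol R-\zeta\boldsymbol1$ and the functions

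$$\chi(z)=\phi\Big(\frac{z+\zeta}2\Big)-\text{const},\qquad\psi=\chi',\qquad f(z)=\frac12\int_{z-1}^{z+1}\chi(v)\,dv .$$

The derivative $\phi'$ is continuous and nonconstant, so we can choose $\zeta$ with $\psi(1)>\psi(-1)$. We choose the additive constant so that $f(0)=0$. Then $\psi>0$ on $[1,\infty)$, and

$$\chi(z)\le f(z)\le\chi(z+1),\qquad f''(z)=\frac{\psi(z+1)-\psi(z-1)}2,\qquad f'(0)>0 .$$

Let $x:[0,\infty)\to[0,\infty)$ be the inverse of $f$. It is increasing, unbounded, and concave, with $x(0)=0$. Hence $x(\mu s)\le\mu x(s)$ for $\mu\ge1$. Put $F(s)=f''(x(s))$, a continuous function with $F(0)>0$. None of these objects depends on $N$.

For $N\ge16$, let $n=\lfloor(N-3)/2\rfloor$ and $m=2n/3$. Then $2n\ge N/2$ and $m\ge N/4$. Define

$$\rho(\sigma)=\max\Big\{\omega F(s_1)+(1-\omega)F(s_2)\ :\ 0\le\omega\le1,\ \ 0\le s_1\le s_2,\ \ \omega s_1+(1-\omega)s_2+\frac{s_2}m\le\sigma\Big\},$$

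$$\tau(\sigma)=\int_0^\sigma\frac{2\,ds}{\rho(s)} .$$

The function $\rho$ is finite, nondecreasing, and at least $F(0)$.

**Theorem 1.** For every admissible $\phi$, every $N\ge16$, and every $1\le k\le N/2$,

$$\limsup_{\sigma\to\infty}\frac{x(2n\sigma/k)^2}{\tau(\sigma)}\le4\,c(\phi,N,k)^2 .$$

**Remark.** Think of $2n\sigma$ as the total potential. The adversary can redistribute it among the coordinates in negligible time. It therefore places the experts where the curvature is largest relative to the potential they use, and makes them oscillate there. This raises $\sigma$ at rate $\rho(\sigma)/2$. At the end it moves all the potential onto $k$ coordinates.

**Proof.** Write $\Psi(\boldsymbol u)=\sum_i\chi(u_i)$. The adversary can add to $\boldsymbol u$ any $\boldsymbol r\in[-1,1]^N$ with $\boldsymbol w\cdot\boldsymbol r=0$, by choosing the losses $(1-r_i)/2$. By convexity, such a move never decreases $\Psi$. We use two basic operations.

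* *Equalizing.* Let $d>0$ be the difference between the largest and smallest coordinates. Repeat the move $\min\{1,1/d\}\,((\boldsymbol w\cdot\boldsymbol u)\boldsymbol1-\boldsymbol u)$, updating $d$ each time. After $\lceil d\rceil$ rounds the state is $z\boldsymbol1$, where the *level* $z$ is at most the initial largest coordinate.

* *Transferring.* If $u_1\ge\max\{u_i,1\}$ with $i\ne1$, and $|h|\le1$, add $h$ to $u_i$ and $-h\psi(u_i)/\psi(u_1)$ to $u_1$. By convexity, $\chi(u_1)$ changes by at least $-h\psi(u_i)$.

Fix $\delta\in(0,1)$ and $D\ge1$, and let $M=\lceil4D/\delta\rceil$. Under independent fair binary losses, the expected regret of any predictor is unbounded. Since $\chi$ is bounded below and tends to infinity, finite loss sequences make $\Psi$ arbitrarily large. After equalizing, we may therefore start at a level $z\ge M+1$ with $f(z)\ge-\chi(0)$.

Call a level $z$ *steep* if $\chi(z)\ge(1+\delta)\chi(z-D)$, and *flat* otherwise. In each case we describe a step that leads to a higher level.

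*Steep step.* By convexity, $\psi(z)\ge\delta\chi(z)/(2D)$. Since $\chi(z-M)\ge0$, we get

$$\psi(z-M)\le\chi(z)/M\le\psi(z)/2 .$$

Suppose first that $\psi(z+\frac12)\ge2\psi(z)$. Make the move $(\frac12,-\frac12,0,\dots,0)$ and equalize in one round. The level rises by at least

$$\frac{\psi(z+\frac12)-\psi(z-\frac12)}{2N\psi(z+\frac12)}\ge\frac1{4N}.$$

Otherwise, lower $u_2$ by $M$ unit transfers, and raise it back by $M$ unit transfers. Then $\chi(u_1)$ gains at least

$$\sum_{i=0}^{M-1}\psi(z-i)-\sum_{i=1}^{M}\psi(z-i)=\psi(z)-\psi(z-M)\ge\frac{\psi(z)}2 .$$

All partial gains are nonnegative, so $u_1\ge z$ throughout and the transfers are allowed. Equalizing gives a level $z'$ with $N(\chi(z')-\chi(z))\ge\psi(z)/2$. Since $\psi<2\psi(z)$ on $[z,z+\frac12]$, again $z'\ge z+1/(4N)$.

In both cases the step takes at most $3M$ rounds.

*Flat step.* In this step, implied constants depend only on $N$. Define $\sigma$ by $2n\sigma=N\chi(z)$, and let $\omega,s_1,s_2$ attain $\rho(\sigma)$. Assign targets to the coordinates $2,\dots,N$ as follows: $\lceil\omega n\rceil$ pairs get $x(s_1)$, another $\lceil(1-\omega)n\rceil$ pairs get $x(s_2)$, and the remaining coordinates get $0$. This uses at most $n+1\le(N-1)/2$ pairs. The sum of $f$ over the targets is at most

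$$2n\big(\omega s_1+(1-\omega)s_2\big)+2s_2\le2n\sigma-s_2 .\tag2$$

Using transfers, first lower the coordinates $2,\dots,N$ to $0$. This only increases $u_1$. Then raise them to their targets. During the raising, (2) and $\Psi\ge2n\sigma$ give $f(u_1)\ge\chi(u_1)\ge s_2$. Thus $u_1$ remains the largest coordinate, and $\Psi\ge N\chi(z)$ gives $u_1\ge z$. So all these transfers are allowed. Since $s_2\le m\sigma\le Nf(z)$, we have $x(s_2)\le Nz$, and the placement takes $O(z)$ rounds.

Next, repeat the following two-round cycle as long as $\Psi<(1+\delta)2n\sigma$ at its start. In the first round, move every pair from its target $(v,v)$ to $(v+\theta,v-\theta)$. In the second, return every pair to $(v,v)$ and increase $u_1$ by $G(\theta)/\psi(u_1)$, where

$$G(\theta)=\sum_{\text{pairs}}\big(\psi(v+\theta)-\psi(v-\theta)\big).$$

Take $\theta=1$ if $G(1)\le\psi(u_1)$. Otherwise take $\theta\in(0,1)$ with $G(\theta)=\psi(u_1)$. Both moves are allowed.

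We have $G(1)\ge2n\rho(\sigma)$. Hence each cycle raises $\Psi$ by at least $2n\rho(\sigma)$, or raises $u_1$ by $1$. At the start of a cycle,

$$f(u_1-1)\le\chi(u_1)\le2Nf(z)-(N-1)\chi(0)\le3Nf(z),$$

so $u_1\le3Nz+1$. There are therefore at most $\delta\sigma/\rho(\sigma)+O(z)$ cycles. Finally, equalize. For some $A=A(N)\ge1$, the whole step takes at most

$$2\delta\sigma/\rho(\sigma)+Az$$

rounds, and it ends at a level $z'\le Az$ with $\chi(z')\ge(1+\delta)\chi(z)$.

*Total time.* Given a large $\sigma^*$, take steps until $\Psi\ge2n\sigma^*$. Each step starts at a level with $f(z-1)\le\chi(z)<\sigma^*$, so that $z\le Z:=x(\sigma^*)+1$. Hence the steep steps take at most $3M(4NZ+1)$ rounds in total.

If $z<z''$ are the starting levels of two flat steps, then

$$\chi(z''-D)>\chi(z'')/(1+\delta)\ge\chi(z).$$

Thus $z''>z+D$, and there are at most $Z/D+1$ flat steps. Their intervals $(\sigma/(1+\delta),\sigma]$ are disjoint subsets of $(0,\sigma^*]$. By monotonicity of $\rho$,

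$$\frac{2\delta\sigma}{\rho(\sigma)}\le(1+\delta)\Big(\tau(\sigma)-\tau\Big(\frac\sigma{1+\delta}\Big)\Big).$$

So the flat steps take at most $(1+\delta)\tau(\sigma^*)+AZ(Z/D+1)$ rounds in total.

The final level is $O(Z)$. In $O(Z)$ further rounds, lower the coordinates $k+1,\dots,N$ to $0$ by transfers whose compensation is shared equally among the first $k$ coordinates. Since $\chi(0)\le0$, these $k$ coordinates end at or above $y:=x(2n\sigma^*/k)\ge x(\sigma^*)$.

Choose $D=2A/\delta$. For large $\sigma^*$, the whole sequence has length at most $(1+\delta)\tau(\sigma^*)+\delta y^2$. Hence, if $C>4c(\phi,N,k)^2$, then

$$y^2\le C\big((1+\delta)\tau(\sigma^*)+\delta y^2\big)$$

for all large $\sigma^*$. Letting $\delta\to0$ proves the theorem. □

To apply Theorem 1 we must compare $\rho$ with $x$. For $S>0$, let $H$ be the least concave nondecreasing function on $[0,\infty)$ that dominates $F$ on $[0,S]$. Equivalently, $H(s)$ is the maximum of $\omega F(s_1)+(1-\omega)F(s_2)$ over $\omega\in[0,1]$ and $s_1,s_2\in[0,S]$ with $\omega s_1+(1-\omega)s_2\le s$. Put

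$$P(s)=\Big(2\int_0^sH(v)\,dv\Big)^{1/2},\qquad\kappa=\frac{f'(0)^2}{2F(0)} .$$

**Lemma 1.**

(i) $\rho(\sigma)\ge H(\sigma-S/m)$ for $\sigma\ge S/m$.

(ii) $H(s)/s$ is nonincreasing, and $sH(s)\le P(s)^2\le2sH(s)$.

(iii) $x'(s)\ge1/P(s+\kappa)$ for $0\le s\le S$.

(iv) If $\sigma\ge2\kappa$ and $\sigma/2\le s\le m\sigma/2$, then $\sigma/\rho(\sigma)\le16s^2x'(s)^2$.

**Proof.** Part (i) follows from the definitions. Part (ii) holds because $H$ is positive, concave, and nondecreasing. For (iii), the derivative of $f'(x(s))^2$ is $2F(s)$, and $H\ge F(0)$. Hence

$$x'(s)^{-2}=2\kappa F(0)+2\int_0^sF(v)\,dv\le P(s+\kappa)^2 .$$

For (iv), take $S=m\sigma/2$. Since $s\ge\kappa$, parts (i)–(iii) give

$$x'(s)^{-2}\le P(2s)^2\le4sH(2s)\le\frac{16s^2}\sigma H(\sigma/2)\le\frac{16s^2}\sigma\rho(\sigma).\qquad\square$$

## 3. One potential for every number of experts

In this section the same $\phi$ is used for all $N$. Recall that $N_j=2^{2^j}$.

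### 3.1. A necessary condition

**Theorem 2.** With the convention $1/\infty=0$, every admissible $\phi$ satisfies

$$\sum_{j\ge2}\frac{\sqrt{\ln N_j}}{c(\phi,N_j)}\le200 .$$

**Proof.** Let $d_l=x(2^l)-x(2^{l-1})$. By concavity, $2^lx'(2^l)\le2d_l$. Fix an integer $i_0$ with $2^{i_0}\ge2\kappa$.

Consider $N=N_j=2^L$, where $L=2^j$, and write $\tau_j$ for the corresponding function $\tau$. We have $\tau_j(2\sigma)-\tau_j(\sigma)\le2\sigma/\rho(\sigma)$ and $m\ge2^{L-2}$. So Lemma 1(iv) gives, for $i\ge i_0$,

$$\tau_j(2^{i+1})-\tau_j(2^i)\le128\min_{i-1\le l\le i+L-3}d_l^2 .\tag3$$

Let $I$ be a large integer. Let $d^*_1\ge d^*_2\ge\cdots$ be the decreasing rearrangement of $d_{i_0-1},\dots,d_I$, padded with zeros. Then $\sum_rd_r^*\le x(2^I)$.

We sum (3) over $i_0\le i\le I-L+3$. Each minimum is taken over a window of $L-1$ consecutive indices, and any $b\ge1$ distinct windows cover at least $b+L-2$ indices. So the $b$-th largest minimum is at most $(d^*_{b+L-2})^2$. Writing $T_j=\tau_j(2^{I-L+4})$ and using $L-1\ge2^{j-1}$, we obtain

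$$T_j\le\tau_j(2^{i_0})+128\sum_{r\ge2^{j-1}}(d_r^*)^2\le\tau_j(2^{i_0})+128\sum_{h\ge j-1}2^h(d^*_{2^h})^2 .$$

What remains is the standard dyadic argument for inequalities of Stechkin's type. Fix $J$. Take square roots term by term, and use $\sum_{j\le h+1}2^{j/2}\le5\cdot2^{h/2}$. As $I\to\infty$,

$$\sum_{j=2}^J2^{j/2}\sqrt{T_j}\le O(1)+60\sum_{h\ge1}2^hd^*_{2^h}\le O(1)+120\,x(2^I).$$

On the other hand, $2n\cdot2^{I-L+4}\ge2^I$. So Theorem 1 gives, for each $j$,

$$\liminf_{I\to\infty}\frac{\sqrt{T_j}}{x(2^I)}\ge\frac1{2c(\phi,N_j)} .$$

Hence $\sum_{j=2}^J2^{j/2}/c(\phi,N_j)\le240$. Let $J\to\infty$, and note that $240\sqrt{\ln2}<200$. □

### 3.2. A matching construction

The converse holds at every horizon, and for every strategy that satisfies (1) with bounded drifts.

**Theorem 3.** Let $a_2,a_3,\dots$ be positive numbers with $\sum_j1/a_j\le1$. There is a twice continuously differentiable admissible $\phi$ with the following property. If $j\ge2$, $N\le N_j$, and $\boldsymbol r_1,\boldsymbol r_2,\dots\in[-1,1]^N$ satisfy (1), then for all $t$,

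$$\max_iR_{i,t}\le110\,a_j\sqrt{t\ln N_j}.$$

**Remark.** The ratio $\eta=\phi''/\phi'$ acts as a learning rate that depends on the regret. In each dyadic range of regrets we reserve one interval for each pool size $N_j$, up to a cutoff. Across that interval the weight grows slowly, but by a total factor that is a power of $N_j$. The adversary therefore cannot cross it merely by concentrating the potential of $N_j$ experts. The intervals must fit side by side, which is where the series enters.

**Proof.** Put $\theta_j=1/(2a_j)+2^{-j}$, so that $\sum_{j\ge2}\theta_j\le1$. For each $h\ge2$, place adjacent intervals

$$I_{h,h},\ I_{h,h-1},\ \dots,\ I_{h,2},\qquad|I_{h,j}|=\theta_j2^h,$$

from left to right inside $[2^h,2^{h+1}]$, starting at $2^h$. Let $b_{h,j}=8\cdot2^j/|I_{h,j}|$. Then

$$8\cdot2^{-h}\le b_{h,j}\le8\cdot4^j2^{-h}.\tag4$$

Define a continuous function $\eta\ge0$ as follows. For $z\le4$, let $\eta(z)=\min\{1,(1-z)_+\}$. On $I_{h,j}=[A,B]$, let

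$$\eta(z)=b_{h,j}\sin^2\frac{\pi(z-A)}{B-A}.$$

Elsewhere let $\eta=0$. The potential is

$$\phi(z)=\int_{-\infty}^z\exp\Big(\int_0^v\eta(s)\,ds\Big)dv .$$

It is admissible, with $\phi(0)=\phi'(0)=1$ and $\phi''=\eta\phi'$. Across $I_{h,j}$, the derivative $\phi'$ grows by the factor $\exp(4\cdot2^j)$.

Fix $j$, $N\le N_j$, and $t$. Put $L=2^j$ and $y=\max_iR_{i,t}$, so that $y\le t$. If $y<2L$, then $y\le\sqrt{2Lt}$ and we are done. Otherwise choose $h\ge j$ with $2^{h+1}\le y<2^{h+2}$. It suffices to prove

$$4^h\le128Lt/\theta_j^2,\tag5$$

because then $y\le8a_j\sqrt{128Lt}\le110a_j\sqrt{t\ln N_j}$.

Write $I_{h,j}=[A,B]$ and $b=b_{h,j}=8L/(\theta_j2^h)$. If $b>1$, then $2^h<8L/\theta_j$, and (5) follows from $2^h\le t$. So assume $b\le1$.

With $\Gamma=4^{j+1}$, we claim that

$$\phi''(z)\le\Gamma b\,\phi'(A)\qquad\text{for all }z\le A.\tag6$$

There are two cases.

* Suppose $z\in I_{h,i}$ with $i>j$. By (4), $\eta(z)\le4^ib$, which suffices if $i=j+1$. If $i>j+1$, then $I_{h,i-1}$ lies between $z$ and $A$. Hence $\phi'(z)\le e^{-2^{i+1}}\phi'(A)\le4^{-i}\phi'(A)$.

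* Suppose $z\le2^h$. By (4), $\eta(z)\le8\cdot2^h\le4^hb$, which suffices if $h=j$. If $h>j$, then $I_{h,h}$ lies between $z$ and $A$. Hence $\phi'(z)\le4^{-h}\phi'(A)$.

This proves (6). Now put $\tilde\phi=\phi+\Gamma\phi'(A)/b$. For $z\in[A,B]$, integrating $\phi''\le b\phi'$ gives

$$\phi'(z)\le\phi'(A)+b\phi(z)\le b\tilde\phi(z).\tag7$$

By (6) and (7), $\tilde\phi''\le b^2\tilde\phi$ on all of $(-\infty,B]$.

Let $T\le t$ be the first round in which some regret is at least $B-1$. Up to that round all regrets are at most $B$. Put $W_s=\sum_i\tilde\phi(R_{i,s})$. Taylor's theorem, condition (1), and the monotonicity of $\tilde\phi$ give

$$W_s\le W_{s-1}+\frac{b^2}2(W_{s-1}+W_s)\qquad(s\le T).$$

Since $b\le1$, it follows that $W_T\le e^{2b^2T}W_0$.

Now $W_0\le2N\Gamma\phi'(A)/b$. Also $B-A=8L/b\ge1$, so (7) gives

$$W_T\ge\phi'(B-1)/b\ge e^{4L-1}\phi'(A)/b .$$

Consequently, as $j\ge2$,

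$$2b^2t\ge4L-1-\ln(2N\Gamma)\ge4L-1-(L+2j+3)\ln2\ge L .$$

Substituting the value of $b$ yields (5). □

**Corollary 1.** Let $\lambda:[2,\infty)\to(0,\infty)$ be nondecreasing. The following are equivalent.

(a) There are an admissible $\phi$ and a constant $C$ such that $V_t(\phi,N)\le C\lambda(\log_2\log_2N)\sqrt{t\ln N}$ for all $t$ and all $N\ge16$.

(b) Some admissible $\phi$ has $c(\phi,N)=O\big(\lambda(\log_2\log_2N)\sqrt{\ln N}\big)$ as $N\to\infty$.

(c) $\sum_{j\ge2}1/\lambda(j)<\infty$.

**Proof.** Clearly (a) implies (b), and (b) implies (c) by Theorem 2. Given (c), apply Theorem 3 with $a_j$ equal to a sufficiently large constant times $\lambda(\max\{2,j-1\})$. If $j\ge3$ and $N_{j-1}\le N<N_j$, then $\ln N_j\le2\ln N$ and $\lambda(j-1)\le\lambda(\log_2\log_2N)$. This gives (a). □

**Remark.** Theorem 3 also applies to the generalized regret of Cesa-Bianchi and Lugosi (2003, Section 6.2), for any predictor satisfying (1). A specialist that has never been active has zero drift and can be left out. So $N$ may be taken to be the number of specialists seen so far, which need not be known in advance.

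## 4. Potentials tuned to the number of experts

We now allow $\phi$ to depend on $N$. The benchmark is the following evaluation of the polynomial potential, which is proved in the appendix.

**Proposition 1.** For $p\ge3$ and $1\le k\le N$,

$$c(\phi_p,N,k)\le\tfrac12\sqrt{p-1}\,(N/k)^{1/p},$$

with equality when $N$ is even.

Every admissible function obeys a lower bound of the same form.

**Theorem 4.** Let $K=10^5$. For every $N\ge16$ and every admissible $\phi$, there is $p\ge3$ such that

$$c(\phi,N,k)\ge\frac12\sqrt{p-1}\,\Big(\frac N{Kk}\Big)^{1/p}\qquad\text{for all }1\le k\le N/2 .$$

The main step is the next lemma. It says that if the adversary's progress is as slow as against a polynomial of degree $q+1$, then the potential grows no faster than that polynomial, up to a constant factor.

**Lemma 2.** Let $\sigma_0\ge\kappa$, $x_0=x(\sigma_0)$, and $q>0$. Suppose that

$$\tau(\sigma)-\tau(\sigma_0)\ge\frac{x(\sigma)^2-x_0^2}q\qquad\text{for }\sigma_0\le\sigma\le m\sigma_0/2 .$$

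Then $(x(\mu\sigma_0)/x_0)^{q+1}\ge\max\{1,\mu/64\}$ for $1\le\mu\le m/2$.

**Proof.** Define $H$ and $P$ with $S=m\sigma_0/2$. Put

$$s_0=2\sigma_0,\qquad X(s)=x_0+\int_{s_0}^s\frac{dv}{P(v)},\qquad g=\frac PH .$$

By Lemma 1(iii), $x(\sigma)\ge X(\sigma+\sigma_0)$ for $\sigma_0\le\sigma\le S$. So the hypothesis and Lemma 1(i) give

$$\frac{X(s)^2-x_0^2}{2q}\le\int_{s_0/4}^{s-3s_0/4}\frac{dv}{H(v)}\qquad(s_0\le s\le S+\sigma_0).\tag8$$

Both sides vanish at $s_0$. Comparing their right derivatives there gives $x_0/(qP(s_0))\le1/H(s_0/4)\le4/H(s_0)$. By Lemma 1(ii),

$$x_0P(s_0)\le8qs_0.\tag9$$

The function $g$ is nondecreasing. Indeed, it is locally Lipschitz on $(0,\infty)$, with $g'=(H^2-P^2H')/(PH^2)$ almost everywhere. Since $H'$ is nonincreasing,

$$H(s)^2\ge2\int_0^sHH'\ge H'(s)P(s)^2 .$$

By Lemma 1(ii) again,

$$\int_{s_0/4}^{s_0}\frac{dv}{H(v)}\le\frac{s_0\ln4}{H(s_0)}\le g(s_0)^2\ln4 .$$

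Enlarge the upper limit in (8) to $s$, and use $dv/H=g\,dX$. For every $s\in[s_0,S+\sigma_0]$, this yields

$$\int_{s_0}^s\Big(g-\frac Xq\Big)dX\ge-g(s_0)^2\ln4 .$$

The function $g^{-2}$ is positive and nonincreasing. So the second mean value theorem for integrals gives, for the same $s$,

$$\int_{s_0}^s\frac{g-X/q}{g^2}\,dX\ge-\ln4 .$$

By convexity of the reciprocal, $(g-X/q)/g^2\le q/X-1/g$. Moreover $dX/g=d\ln P$. Therefore

$$P(s)\le4P(s_0)\,(X(s)/x_0)^q .$$

Integrate the identity $ds=P\,dX$ and apply (9):

$$s-s_0\le\frac{4x_0P(s_0)}{q+1}\Big(\Big(\frac{X(s)}{x_0}\Big)^{q+1}-1\Big)\le64\sigma_0\Big(\Big(\frac{X(s)}{x_0}\Big)^{q+1}-1\Big).$$

Taking $s=(\mu+1)\sigma_0$ gives $(x(\mu\sigma_0)/x_0)^{q+1}\ge1+(\mu-1)/64$, which implies the claim. □

**Proof of Theorem 4.** We may assume that $c(\phi,N,k)$ is finite for some $k\le N/2$. Then $\limsup x(\sigma)^2/\tau(\sigma)<\infty$ by Theorem 1.

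Lemma 1(iv) with $s=\sigma$, together with $\sigma x'(\sigma)\le x(\sigma)$, gives $2/\rho\le32xx'$ for $\sigma\ge2\kappa$. Hence $\tau\le16x^2+O(1)$, and $\liminf x^2/\tau\ge1/16$.

Fix $\alpha\in(1,2)$. The continuous function $\tau/x^\alpha$ tends to infinity. So there are arbitrarily large $\sigma_0$ at which it attains its minimum over $[\sigma_0,\infty)$. Take such a point. For $\sigma_0\le\sigma\le m\sigma_0/2$, the ratio $\xi=x(\sigma)/x(\sigma_0)$ lies in $[1,N]$, and

$$\tau(\sigma)-\tau(\sigma_0)\ge\tau(\sigma_0)(\xi^\alpha-1)\ge\frac\alpha2N^{\alpha-2}\tau(\sigma_0)(\xi^2-1).$$

Thus Lemma 2 applies with

$$q=\frac{2N^{2-\alpha}}\alpha\cdot\frac{x(\sigma_0)^2}{\tau(\sigma_0)} .$$

For $k\le N/2$, take $\mu=\max\{1,N/(8k)\}$, which is at most $\min\{m/2,2n/k\}$. We obtain

$$\frac{x(2n\sigma_0/k)^2}{\tau(\sigma_0)}\ge\frac{x(\sigma_0)^2}{\tau(\sigma_0)}\max\Big\{1,\frac N{512k}\Big\}^{2/(q+1)} .$$

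Let $\alpha\to2$ and $\sigma_0\to\infty$ along a sequence on which $x(\sigma_0)^2/\tau(\sigma_0)$ converges. Its limit $q_*$ lies in $[1/16,\infty)$, and $q\to q_*$ as well. By Theorem 1,

$$4c(\phi,N,k)^2\ge q_*\max\Big\{1,\frac N{512k}\Big\}^{2/(q_*+1)}\qquad\text{for all }k\le N/2 .$$

If $q_*\ge2$, take $p=q_*+1$. Otherwise the right-hand side is at least $\frac1{16}(N/(512k))^{2/3}\ge2(N/(Kk))^{2/3}$, and $p=3$ works. □

For NormalHedge, the asymptotic regret against the $k$-th best expert is within a constant factor of $\sqrt{t\ln(N/k)}$, uniformly over $k\le N/2$. For additive potentials the corresponding factor is unbounded, and we can give its order.

**Corollary 2.** As $N\to\infty$, with the infimum taken over admissible functions,

$$\inf_\phi\ \max_{1\le k\le N/2}\frac{c(\phi,N,k)}{\sqrt{\ln(N/k)}}=\Theta\left(\sqrt{\frac{\ln N}{\ln\ln N}}\right).$$

**Proof.** For the lower bound, let $\Lambda$ be the maximum for a given $\phi$. We may assume $\Lambda\le\sqrt{\ln N}$. Take $p$ from Theorem 4. The choice $k=\lfloor N/2\rfloor$ gives $p-1\le4K^{2/3}\Lambda^2\ln3$. The choice $k=1$ gives $(N/K)^{1/p}\le2\ln N$, that is, $p\ge\ln(N/K)/\ln(2\ln N)$. Together these give the lower bound.

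For the upper bound, apply Proposition 1 with $p=2\ln N/\ln\ln N$. With $v=\ln(N/k)$, the squared ratio is at most $(p/4)e^{2v/p}/v$. The function $e^{2v/p}/v$ is convex, and it is at most $4$ at both ends of $[\ln2,\ln N]$. So the ratio is at most $\sqrt p$. □

Theorem 4 also settles the constant in the example of Section 1. By Proposition 1, the bound $\sqrt{te(2\ln N-1)}$ can be halved for long horizons when $N\ge5$. No other admissible function improves the resulting leading constant.

**Corollary 3.** As $N\to\infty$,

$$\inf_\phi c(\phi,N)^2=\frac e2\ln N+O(1).$$

**Proof.** The upper bound is Proposition 1 with $p=2\ln N$. For the lower bound, let $Q=\ln(N/K)>0$ and $v=2Q/p$. Theorem 4 gives

$$c(\phi,N)^2\ge\Big(1-\frac1p\Big)\frac Q2\cdot\frac{e^v}v .$$

If $v\le4$, then $1/p\le2/Q$ and $e^v/v\ge e$, so the right-hand side is at least $(e/2)(Q-2)$. If $v>4$, it is at least $e^4Q/12>eQ/2$. □

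## Appendix

**Proof of Proposition 1.** We first prove an inequality. Let $\boldsymbol v\in[0,\infty)^N$ be nonzero, let $\boldsymbol w$ be the probability vector proportional to $(v_i^{p-1})$, and let $\boldsymbol\ell\in[0,1]^N$. Then

$$\sum_iv_i^{p-2}(\boldsymbol w\cdot\boldsymbol\ell-\ell_i)^2\le\tfrac14N^{2/p}\|\boldsymbol v\|_p^{p-2}.\tag{10}$$

The left-hand side is convex in $\boldsymbol\ell$, so we may take $\boldsymbol\ell\in\{0,1\}^N$. This splits the experts into two groups. If one group has weight zero, the left-hand side vanishes.

Otherwise, replace the $v_i$ within each group by their power mean of order $p-1$. This preserves the weights of the groups. By the power mean inequality, it neither decreases the left-hand side nor increases the right-hand side. By homogeneity, we may take the two values to be $e^{\pm h}$. Write the corresponding group weights as $e^{\pm\beta}/(2\cosh\beta)$. With $W=\sum_iv_i^{p-1}$,

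$$\|\boldsymbol v\|_p^p=W\,\frac{\cosh(\beta+h)}{\cosh\beta},\qquad N=W\,\frac{\cosh((p-1)h-\beta)}{\cosh\beta},$$

and the left-hand side of (10) equals $\|\boldsymbol v\|_p^p/(4\cosh^2\beta)$. So (10) is equivalent to

$$\ln\cosh(\beta+h)\le p\ln\cosh\beta+\ln\cosh((p-1)h-\beta).$$

By Jensen's inequality and $p\ge3$, the right-hand side is at least

$$(p+1)\ln\cosh\Big(\frac{p-1}{p+1}(\beta+h)\Big)\ge4\ln\cosh\frac{\beta+h}2 .$$

Since $\cosh2y=2\cosh^2y-1\le\cosh^4y$, inequality (10) follows.

Now let $z_t=\|(\boldsymbol R_t)_+\|_p$ and $\boldsymbol v=(\boldsymbol R_{t-1})_+$. Below, implied constants depend on $N$ and $p$. If $z_{t-1}\ge1$, then Taylor's theorem, (1), and (10) give

$$z_t^p\le z_{t-1}^p+\frac{p(p-1)}2\sum_i(v_i+1)^{p-2}r_{i,t}^2\le z_{t-1}^p+\frac{p(p-1)}8N^{2/p}z_{t-1}^{p-2}+O(z_{t-1}^{p-3}).$$

By concavity of $s\mapsto s^{2/p}$,

$$z_t^2\le z_{t-1}^2+\frac{p-1}4N^{2/p}+O(1/z_{t-1}).$$

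Also $z_t\le z_{t-1}+N^{1/p}$ in every round. Hence $\limsup z_t^2/t\le(p-1)N^{2/p}/4$. The $k$-th largest regret is at most $k^{-1/p}z_t$, which proves the upper bound.

For equality, let $N$ be even. As in the proof of Theorem 1, the adversary can reach $\boldsymbol R=z\boldsymbol1$ with $z\ge1$. It then gives losses $0$ and $1$ to the two halves of the experts, and reverses them in the next round. After these two rounds all regrets are again equal, and $z$ has increased by

$$\frac{(z+\frac12)^{p-1}}{(z+\frac12)^{p-1}+(z-\frac12)^{p-1}}-\frac12=\frac{p-1}{4z}+O(z^{-3}).$$

This increment is positive and continuous in $z$. Repetition therefore gives $z\to\infty$ and $z^2\sim(p-1)t/4$.

Finally, $O(z)$ transfers, with the compensation shared equally among $k$ coordinates, lower the other regrets to $0$ without decreasing $\Phi$. The $k$ remaining regrets are then at least $(N/k)^{1/p}z$. □

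## References

Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D., Schapire, R., and Warmuth, M. (1997). How to Use Expert Advice. *Journal of the ACM*, 44:3, 427–485.

Cesa-Bianchi, N. and Lugosi, G. (2003). Potential-based Algorithms in On-line Prediction and Game Theory. *Machine Learning*, 51:3, 239–261.

Chaudhuri, K., Freund, Y., and Hsu, D. (2009). A Parameter-free Hedging Algorithm. In *Advances in Neural Information Processing Systems 22*. arXiv:0903.2851.

Chernov, A. and Vovk, V. (2010). Prediction with Advice of Unknown Number of Experts. In *Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence*.

Even-Dar, E., Kearns, M., Mansour, Y., and Wortman, J. (2008). Regret to the Best vs. Regret to the Average. *Machine Learning*, 72, 21–37.

Gentile, C. (2003). The Robustness of the p-norm Algorithms. *Machine Learning*, 53:3, 265–299.

Gravin, N., Peres, Y., and Sivan, B. (2017). Tight Lower Bounds for Multiplicative Weights Algorithmic Families. In *Proceedings of the 44th International Colloquium on Automata, Languages, and Programming*. arXiv:1607.02834.

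Grove, A., Littlestone, N., and Schuurmans, D. (2001). General Convergence Results for Linear Discriminant Updates. *Machine Learning*, 43:3, 173–210.

Hart, S. and Mas-Colell, A. (2001). A General Class of Adaptive Strategies. *Journal of Economic Theory*, 98:1, 26–54.

Harvey, N., Liaw, C., and Portella, V. S. (2022). Continuous Prediction with Experts' Advice. arXiv:2206.00236.

Negrea, J., Bilodeau, B., Campolongo, N., Orabona, F., and Roy, D. (2021). Minimax Optimal Quantile and Semi-Adversarial Regret via Root-Logarithmic Regularizers. In *Advances in Neural Information Processing Systems 34*. arXiv:2110.14804.
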